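\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{\bar{\gamma}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\occ}{occ}

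\title{Borel Feedback Laws for Controlled Invariant Sets of Hybrid Systems:\\ Existence under a Common Modulus and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Borel selection from a set-valued safe control law may produce a closed loop with no solution from some states, where its invariance certificate is then vacuous. We ask when a Borel selection yields complete solutions from \emph{every} point of a compact controlled invariant set of a geometric hybrid plant. We assume that the admissible state-input points and their velocities form a compact set, and that the plant can rest or jump wherever its convexification can rest. The latter is automatic if the plant has a timer. Without convexity or inner semicontinuity, we prove that such a selection exists whenever the open-loop flows can be chosen so that their velocities share one, arbitrarily poor, modulus of continuity in $L^1$. Convex plants need no modulus. In general it cannot be dropped: we construct a plant made of integrators and one relay for which a universally measurable feedback law works and no Borel law does. We apply the positive result to optimal safety filters.
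\end{abstract}

\section{Introduction}

A set is controlled invariant if, from each of its points, some input keeps the state inside it. For subspaces of linear systems, this open-loop property is equivalent to invariance under a static state feedback~\cite{Wonham}. Safety-critical control relies on a nonlinear version of that equivalence. One computes the safe inputs at each state, and then selects one of them as a function of the state.

Continuous selections may fail to exist~\cite{MestresCortes,deSaAmes}, which makes Borel measurability a natural requirement. Jirwankar, Ochoa, Montenegro, and Sanfelice~\cite{JOMS} follow this route for hybrid plants on manifolds whose inputs lie in a topological space. They obtain Borel selections from the pointwise optimal law defined by multiple control barrier functions, together with a certificate of forward pre-invariance. They also note that the certificate is vacuous if the selection is too irregular for the closed loop to have solutions. Measurability does not exclude this (Example~\ref{ex:relay}).

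This leaves a basic question. Suppose that the set-valued law has a solution from every state. Does some Borel selection from it have the same property? Two difficulties appear when the velocity sets are not convex. Limits of solutions may chatter and cease to be solutions, so one cannot select solutions by successive minimization. Moreover, the solutions from uncountably many initial states may cross, in different directions, during a set of times of positive measure. No measurable vector field is then tangent to all of them.

We answer the question as follows. Throughout, the admissible state-input points and their velocities form a compact set (Assumption~\ref{ass:data}).

\begin{enumerate}
\item We show that a family of Lipschitz arcs that is compact in $W^{1,1}$ can be rerouted, inside the union of its graphs and from every point of that union, along a single Borel field (Theorem~\ref{thm:field}). This is the main technical result.

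\item We deduce that a compact controlled invariant set has a Borel static feedback law with complete solutions from all of its points (Theorem~\ref{thm:main}). This requires that the open-loop velocities share a modulus of continuity in $L^1$, or that the plant be convex. It also requires a condition on rest states, which disappears if the law may depend on a periodic timer (Corollary~\ref{cor:timer}).

\item We show that the conclusion is false without a common modulus, even with a timer and a constant velocity set (Theorem~\ref{thm:counter}). In the example, a universally measurable law exists, so the obstruction is Borel measurability itself.

\item Under the hypotheses of the positive result, we strengthen forward pre-invariance of pointwise optimal safety filters to forward invariance. We also obtain exactly optimal time-periodic Borel laws for a discounted cost with a continuous value function (Section~\ref{sec:filter}).
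\end{enumerate}

\emph{Relation with previous work.} For nonconvex inclusions, the closest result is Bressan's theorem on directionally continuous selections~\cite{Bressan}. It requires inner semicontinuity, which typically fails for maps of safe or optimal inputs. When solution sets are compact, a semiflow can be selected by Krylov's method~\cite{Krylov,CardonaKapitanski}. The convex case of Theorem~\ref{thm:main} is an application of that method and is included for comparison. Proximal aiming~\cite{CLSW} uses limits of sampled trajectories, which may solve only the convexified inclusion. Patchy feedbacks~\cite{AnconaBressan,BressanPriuli} have Carath\'eodory solutions, and address stabilization and near optimality, where some error is tolerated. We borrow their idea of ordering local laws by priority.

The use of sets that are thin for all transversal curves comes from the tangent fields of Alberti, Cs\"ornyei, and Preiss~\cite{ACP}. Here such sets are not given, and the task is to build them so that a solution from every point can be steered into them. Blackwell~\cite{Blackwell} used a set without Borel uniformization to exclude Borel policies in discrete time, with a discontinuous reward. Our counterexample uses a diagonal set of the same classical kind. Further work is needed because our data are compact, and because a discontinuous differential equation can admit many solutions without choosing among them.

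\section{Notation and Preliminaries}

Euclidean spaces carry the maximum norm $|\cdot|$. For $S\subset\R$, $|S|$ is its Lebesgue outer measure. The convex hull is denoted by $\co$, and $\N=\{0,1,\dots\}$. A \emph{rational interval} is a compact subinterval of $[0,1]$ with rational endpoints. We fix a $C^1$ embedding of the state manifold $\M$ in some $\R^d$, and regard states and tangent vectors as elements of $\R^d$.

\subsection{Moduli of Continuity}

A \emph{modulus} is a nondecreasing function $\omega:\R_{>0}\to\R_{>0}$ with $\omega(0^+)=0$.

\begin{definition}[$\omega$-regular function]
A function $u\in L^1(0,T)$ is \emph{$\omega$-regular} if, for some constant $c$,
\begin{equation}\label{eq:modulus}
\int_0^{T-\sigma}|u(t+\sigma)-u(t)|\,dt\le c\,\omega(\sigma)\qquad\forall\sigma\in(0,T).
\end{equation}
\end{definition}

Each integrable function is $\omega$-regular for some $\omega$. Functions of bounded variation are $\omega$-regular for $\omega(\sigma)=\sigma$. For bounded functions, countably many moduli $\omega_j$ can be replaced by the single modulus $\sum_j2^{-j}\min\{\omega_j,1\}$.

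\subsection{Borel and Analytic Sets}

We use the following facts about Polish spaces; see~\cite[Sections 14, 18, 26, and 35]{Kechris}.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} A continuous map defined on a $\sigma$-compact set has a Borel right inverse on its image. A function with a Borel graph is Borel.
\item\label{D2} If all sections of a Borel set $B\subset X\times Y$ over $X$ have positive measure for a fixed finite Borel measure on $Y$, then $B$ contains the graph of a Borel map $X\to Y$. If the sections are only nonempty, then $B$ contains the graph of a universally measurable map.
\item\label{D3} Each analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times2^\N$.
\item\label{D4} There are coanalytic sets $P_0,P_1\subset2^\N\times X$ such that each pair of coanalytic subsets of $X$ is the pair of their sections over some point. Any two coanalytic sets contain, respectively, two disjoint coanalytic sets with the same union.
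\end{enumerate}

\section{Hybrid Plants and Nonblocking Feedback Laws}

We use the model of~\cite[Section 3]{JOMS}. A space $\U$ of state-input points is projected onto a $C^1$-manifold $\M$ by a surjection $\pi$, and the plant is
\[
\HH_P:\quad \dot z\in F_P(\chi)\quad\chi\in C_P,\qquad\quad z^+\in G_P(\chi)\quad\chi\in D_P,\qquad\quad z=\pi(\chi).
\]
The points that the controller may use form a set $\UU\subset\U$. It may consist of all safe points over a set $K$, or only of the pointwise optimal ones.

\begin{assumption}[Compact data]\label{ass:data}
The space $\U$ is Polish, $\pi$ is continuous, $C_P$ and $D_P$ are closed, and $\UU\subset C_P\cup D_P$ is compact. With $K:=\pi(\UU)$:
\begin{enumerate}
\item the set $\{(\chi,v):\chi\in\UU\cap C_P,\ v\in F_P(\chi)\}$ is compact;
\item $\varnothing\ne G_P(\chi)\subset K$ for each $\chi\in\UU\cap D_P$.
\end{enumerate}
\end{assumption}

The first item holds if $F_P$ is outer semicontinuous and locally precompact relative to $C_P$. Let
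\[
K_D:=\pi(\UU\cap D_P),\qquad \FF(x):=F_P\bigl(\UU\cap C_P\cap\pi^{-1}(x)\bigr)\quad\forall x\in K.
\]
The set $K_D$ and the graph of $\FF$ are compact. A \emph{flow} is an absolutely continuous map $z:[0,T]\to K$ with $\dot z\in\FF(z)$ almost everywhere. It is \emph{nontrivial} if $T>0$.

A \emph{selection} is a map $\kappa:K\to\UU$ with $\pi\circ\kappa=\mathrm{id}$. Its closed loop is
\[
\HH_\kappa:\quad\dot x\in F_P(\kappa(x))\quad x\in\kappa^{-1}(C_P),\qquad\quad x^+\in G_P(\kappa(x))\quad x\in\kappa^{-1}(D_P).
\]
Solutions are defined on hybrid time domains as in~\cite{GST,JOMS}. On each interval of flow, they are locally absolutely continuous, lie in the flow set at interior times, and satisfy the inclusion almost everywhere. A solution is complete if its domain is unbounded.

\begin{definition}[Controlled invariance and nonblocking selections]
The set $K$ is \emph{controlled invariant} if a nontrivial flow starts from each point of $K\setminus K_D$. It is controlled invariant \emph{with a common modulus} if there is a modulus $\omega$ such that these flows can be chosen with $\omega$-regular velocities. The numbers $T$ and $c$ in~\eqref{eq:modulus} may depend on the initial point. A selection $\kappa$ is \emph{nonblocking} if $\HH_\kappa$ has a nontrivial solution from each point of $K$.
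\end{definition}

Controlled invariance is clearly necessary for a nonblocking selection to exist.

\begin{lemma}\label{lem:complete}
Under Assumption~\ref{ass:data}, if $\kappa$ is nonblocking, then each maximal solution to $\HH_\kappa$ is complete.
\end{lemma}

\begin{proof}
Solutions stay in $K$ and have bounded velocities. Hence a solution with a bounded domain has, or extends to, a final point $x\in K$. If $\kappa(x)\in D_P$, it can be extended by a jump. Otherwise $\kappa(x)\in C_P$, and it can be extended by a nontrivial solution from $x$.
\end{proof}

\begin{example}[A relay]\label{ex:relay}
Consider $\dot y=u$ with $u\in\{-1,1\}$ and no jumps. Each solution of $\dot y=\kappa(y)$ is monotone. Indeed, the times at which the equation fails have a null image. A nonmonotone solution would therefore cross, in both directions, a level at which the equation holds at every visit, and this is impossible.

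Let $K$ be a circle. The constant selections are nonblocking. A Borel selection that points toward a state from both sides has no nontrivial solution from that state.

Now let $K=[0,1]$. Constant inputs give a nontrivial flow from every state. However, no closed-loop solution stays in $K$ for more than one unit of time, so no selection is nonblocking.
\end{example}

The second part of the example is the reason for the next assumption.

\begin{assumption}[Rest states]\label{ass:rest}
If $x\in K\setminus K_D$ and $0\in\co\FF(x)$, then $0\in\FF(x)$.
\end{assumption}

\section{Borel Fields for Compact Families of Arcs}\label{sec:arcs}

Fix $L\ge1$ and let $P:=[0,1]\times\R^d$. The time coordinate of $p\in P$ is $t_p$. An \emph{arc} is an $L$-Lipschitz map $\gamma:[s,1]\to\R^d$ with $s\in[0,1]$, and $\bg(t):=(t,\gamma(t))$. To compare arcs, we extend them to $[0,s]$ by a constant and use the metric $|s-s'|+\|\gamma-\gamma'\|_\infty$. The \emph{trace} $\tr\F\subset P$ of a family $\F$ is the union of the graphs of its members, without these extensions.

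A family is \emph{regular} if it is compact and its derivatives form a precompact subset of $L^1(0,1)$. On a regular family, convergence of arcs implies $L^1$ convergence of their derivatives. A \emph{splice} of $\F$ is an arc obtained by concatenating finitely many restrictions of members of $\F$. Let $\F^k$ denote the splices with at most $k$ pieces. If $\F$ is regular, then so is $\F^k$, as one sees by passing to subsequences along which the pieces and the switching times converge.

\begin{theorem}[Rerouting along a Borel field]\label{thm:field}
Let $\F$ be a regular family. Let $R\subset P\times\R^d$ be a compact set with $(\bg(t),\dot\gamma(t))\in R$ for each $\gamma\in\F$ and almost all $t\in\dom\gamma$. Then there are a Borel set $N_\infty\subset\tr\F$ and a Borel map $f:N_\infty\to\R^d$, with graph contained in $R$, such that each point of $\tr\F$ is the initial point of an arc $\gamma$ with graph in $\tr\F$ and
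\[
\bg(t)\in N_\infty,\qquad\dot\gamma(t)=f(\bg(t))\qquad\text{for almost all }t\in\dom\gamma.
\]
\end{theorem}

The proof has three steps. We first attach a direction and a numerical label to points of the trace. The points from which no substantially better label can be reached turn out to be thin for transversal motion. We then show that a splice from any given point can spend most of its time among such points. Finally, we repeat this at a sequence of accuracies and apply the Borel--Cantelli lemma. In the proof, ``splice'' always means a splice of $\F$.

\subsection{Labels and Thin Sets}

Fix a nonempty regular family $\G$ of splices and an integer $M\ge2$. Let
\[
\eps:=1/M,\qquad J:=M^d,\qquad\mu:=\eps^2/J,
\]
and let $v_0,\dots,v_{m-1}$ be a $\mu/2$-net in the ball $\{|v|\le L\}$. For an integer $n$ chosen below, let
\[
\ell:=1/n,\qquad\theta:=\eps\ell/J,\qquad I_i:=[(i-1)\ell,i\ell]\quad(1\le i\le n).
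\]
The intervals $I_i$ are called \emph{cells}. Note that $\ell/\theta$ is an integer and $\mu\ell=\eps\theta$.

A \emph{marking} of $\gamma$ is a map $a$ from a set of indices $i$, whose cells are called \emph{clean}, to $\{0,\dots,m-1\}$, such that:
\begin{itemize}
\item each clean cell lies in $\dom\gamma$ and satisfies $\int_{I_i}|\dot\gamma-v_{a(i)}|\le\mu\ell$;
\item adjacent clean cells have the same value of $a$;
\item the part of $\dom\gamma$ not covered by clean cells has length at most $\eps/m$.
\end{itemize}

We choose $n$ so that every member of $\G$ has a marking. By precompactness, there is $n_0$ such that, for all $\gamma\in\G$, the step function $u$ of averages of $\dot\gamma$ over $n_0$ equal subintervals of $[0,1]$ satisfies $\|\dot\gamma-u\|_{L^1}\le\mu\eps/(4m)$. Let $n$ be a multiple of $n_0$ with $(n_0+1)\ell\le\eps/(2m)$. On each of the $n_0$ subintervals, assign to all cells one net point nearest to $u$. Discard the cells with $\int_{I_i}|\dot\gamma-u|>\mu\ell/2$, whose total length is at most $\eps/(2m)$. Discard also the first cell of each subinterval and the cells not contained in $\dom\gamma$. What remains is a marking.

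Number the cosets of $M\Z^d$ in $\Z^d$ by $c(\zeta)\in\{0,\dots,J-1\}$. Suppose that $\gamma\in\G$ has a marking $a$, that $I_i$ is clean, and that $\zeta\in\Z^d$ satisfies $|\gamma((i-1)\ell)-\mu\ell\zeta|\le\mu\ell$. Let $k$ be the number of cells after $I_i$ that are not clean. We then give every point of $\bg(I_i)$ the \emph{label}
\begin{equation}\label{eq:label}
\bigl(mk+a(i)\bigr)\ell+\bigl((n-i)J+c(\zeta)\bigr)\theta.
\end{equation}
Labels belong to $\theta\N\cap[0,3\eps]$, since $mk\ell\le\eps$, $m\ell\le\eps$, and $nJ\theta=\eps$.

Only finitely many triples $(a,i,\zeta)$ occur, and each labels a compact subset of $\tr\G$. Let $h(p)$ be the least label of $p$, with $h(p)=\infty$ if there is none. The function $h$ is lower semicontinuous. If $h(p)<\infty$, take the first triple that attains $h(p)$ in a fixed enumeration. This defines Borel maps $i(p)$, $\zeta(p)$, and $v(p):=v_{a(i(p))}$.

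\begin{lemma}[Properties of labels]\label{lem:labels}
Let $p=(t,x)$ satisfy $h(p)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item $\dist((p,v(p)),R)\le L\eps$.
\item $|x-v(p)(t-(i(p)-1)\ell)-\mu\ell\zeta(p)|\le2\mu\ell$. Moreover, $i(p)$ and $h(p)$ determine $v(p)$ and $c(\zeta(p))$.
\item There are a splice $\gamma$ from $p$ and a union of cells $S$ such that $|[t,1]\setminus S|\le h(p)$ and
\[
|[t,t']\setminus S|+h(\bg(t'))\le h(p)\qquad\forall t'\in S\cap[t,1].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma\in\G$ and $(a,i,\zeta)$ give $p$ its label. At some time in $I_i$ we have $(\bg,\dot\gamma)\in R$ and $|\dot\gamma-v(p)|\le\mu$. This gives (a), since $\ell,\mu\le\eps$.

The inequality in (b) follows by integration over $I_i$. Given $i$ and $h$, the number $(mk+a(i))\ell+c(\zeta)\theta$ is known. Since $c(\zeta)\theta<\ell$ and $a(i)<m$, it determines $c(\zeta)$ and $a(i)$.

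For (c), restrict $\gamma$ to $[t,1]$ and let $S$ be the union of its clean cells $I_{i'}$ with $i'\ge i$. Then $|[t,1]\setminus S|=k\ell\le h(p)$. The displayed inequality is clear on $I_i$. Let $i'>i$, and let $j$ be the number of cells between $I_i$ and $I_{i'}$ that are not clean. Compare~\eqref{eq:label} on the two cells. The second summand decreases. If $j=0$, the first summand is unchanged. If $j\ge1$, it decreases by at least $(mj-(m-1))\ell\ge j\ell$.
\end{proof}

\begin{definition}[Stable points]
A point $p$ with $h(p)<\infty$ is \emph{stable} if no splice from $p$ passes through a point $q$ with
\[
h(q)+t_q-t_p\le h(p)-\theta/2.
\]
The set of stable points is denoted by $N$.
\end{definition}

For a rational interval $T$, $b\in\theta\N$, and $k\ge1$, define
\begin{align*}
A(T,b)&:=\{p:t_p\in T,\ h(p)\le b\},\\
Y_k(T,b)&:=\{p:t_p\le\min T,\text{ some arc in }\F^k\text{ from }p\text{ meets }A(T,b)\},\\
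Z_k(T,b)&:=\{p\in A(T,b):\text{some arc in }\F^k\text{ from }p\text{ meets a point }q\\
&\hspace{4.5cm}\text{with }h(q)+t_q-t_p\le b-\theta/2\}.
\end{align*}
These sets are compact, since $\F^k$ is compact and $h$ is lower semicontinuous. We have
\begin{equation}\label{eq:stable}
A(T,b)\setminus\bigcup_kZ_k(T,b)\subset N.
\end{equation}
The set $N$ is the union over $b$ of the left-hand sides for $T=[0,1]$, so it is Borel.

Along a splice, the labels of stable points satisfy~\eqref{eq:mono} below. This property alone limits the time spent among them in a transversal direction.

\begin{lemma}[Thinness]\label{lem:thin}
Let $\gamma$ be an arc, $w\in\R^d$, and $\delta>0$. Let $E\subset\dom\gamma$ be a set on which $h(\bg(t))<\infty$ and $|v(\bg(t))-w|\ge2\delta$. Suppose that, for all $t<t'$ in $E$,
\begin{gather}
h(\bg(t'))+t'-t\ge h(\bg(t))-\theta/2,\label{eq:mono}\\
|\gamma(t')-\gamma(t)-w(t'-t)|\le\delta|t'-t|.\label{eq:affine}
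\end{gather}
Then $|E|\le(8L+84)\eps/\delta$.
\end{lemma}

\begin{proof}
Consider a finite increasing sequence of times in $E$. By~\eqref{eq:mono}, a decrease of $h$ by $j\theta$, with $j\ge1$, takes time at least $j\theta/2$. The decreases therefore sum to at most $2$, and the increases to at most $2+3\eps\le4$. Thus $h$ changes at most $6/\theta$ times. The index $i$ is nondecreasing and changes at most $n-1$ times. Hence $E$ splits into at most $7/\theta$ consecutive parts on which $(i,h)$ is constant. Their diameters sum to at most $1$.

Consider a part of diameter $\lambda$. By Lemma~\ref{lem:labels}(b), $v$ and $c(\zeta)$ are constant on it. Choose a coordinate in which $v$ and $w$ differ by at least $2\delta$, and let $\psi(t)$ be that coordinate of $\gamma(t)-vt$. On this part,
\[
\delta|t'-t|\le|\psi(t')-\psi(t)|\le2L|t'-t|.
\]
By Lemma~\ref{lem:labels}(b), the values of $\psi$ lie in a periodic family of intervals of length $4\mu\ell$ and period $M\mu\ell$. They meet at most $2L\lambda/(M\mu\ell)+3$ of these intervals, and each accounts for a set of times of diameter at most $4\mu\ell/\delta$. The part thus has outer measure at most $(8L\lambda\eps+12\mu\ell)/\delta$. Summing over the parts and using $\mu\ell=\eps\theta$ proves the claim.
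\end{proof}

\subsection{Steering into the Stable Points}

For a compact set $A\subset P$, let $\occ_A(\gamma)$ be the measure of the \emph{interior} of $\{t\in\dom\gamma:\bg(t)\in A\}$. Let $\beta:=\theta/4$. The intervals $[(j-1)\beta,j\beta]\subset[0,1]$, with $j$ an integer, are called \emph{windows}. Each cell is a union of windows.

Let $p_0=(s,x_0)$ be the initial point of a member of $\G$. A \emph{schedule} is a set $\mathcal W$ of windows in $[s,1]$ that leaves uncovered a part of $[s,1]$ of length at most $4\eps$. For $W\in\mathcal W$, let $\iota_W$ be the uncovered length of $[s,\min W]$, and let $b_W$ be the largest element of $\theta\N$ with $\iota_W+b_W\le4\eps$. A splice $\gamma$ from $p_0$ \emph{keeps} the schedule if
\begin{equation}\label{eq:keep}
\occ_{A(W,b_W)}(\gamma)>(1-\eps)\beta\qquad\forall W\in\mathcal W.
\end{equation}

The next lemma forces stability by finitely many inequalities of this form. Stability will therefore survive later modifications of the splice.

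\begin{lemma}[A schedule that forces stability]\label{lem:schedule}
There is a schedule $\mathcal W$ that is kept by some splice and has the following property. Every splice that keeps it avoids $Z_k(W,b_W)$ for all $W\in\mathcal W$ and all $k$.
\end{lemma}

\begin{proof}
A member of $\G$ from $p_0$ keeps the schedule formed by the windows in its clean cells, because the uncovered length is at most $\eps$ and labels are at most $3\eps$. Among the finitely many schedules that some splice keeps, let $\mathcal W$ be the one whose indicator sequence, in the order of time, is lexicographically least.

Suppose that $\gamma$ keeps $\mathcal W$ and passes through $p\in Z_k(W,b_W)$ for some $W\in\mathcal W$. Let $q$ be as in the definition of $Z_k$. Form a splice $\gamma'$ that follows $\gamma$ up to $p$, then a splice from $p$ to $q$, and then the splice given by Lemma~\ref{lem:labels}(c) at $q$. Let $S$ be the corresponding union of cells. Let $\mathcal W'$ consist of the windows of $\mathcal W$ before $W$ and of the windows contained in $S\cap(t_q,1]$. Then $W\notin\mathcal W'$, so $\mathcal W'$ is lexicographically smaller than $\mathcal W$.

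For $t\ge t_q$, the length $\iota'(t)$ of the part of $[s,t]$ not covered by $\mathcal W'$ satisfies
\[
\iota'(t)\le\iota_W+(t_q-t_p)+2\beta+|[t_q,t]\setminus S|\le4\eps-h(q)+|[t_q,t]\setminus S|.
\]
By Lemma~\ref{lem:labels}(c), $\iota'(1)\le4\eps$, and $\iota'(t)+h(\bg'(t))\le4\eps$ throughout each new window. On the windows before $W$, the splices $\gamma'$ and $\gamma$ agree. Hence $\mathcal W'$ is a schedule kept by $\gamma'$, which contradicts minimality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:field}}

\emph{The field.} Fix a countable dense set of arcs, and call the closed balls with these centers and rational radii \emph{basic}. Let $\mathfrak C$ and $\mathfrak G$ be the smallest classes, of compact subsets of $P$ and of regular families respectively, that satisfy the following two rules.
\begin{itemize}
\item Given $k$, a basic ball $\mathcal O$, and finitely many pairs $(A,T)$ with $A\in\mathfrak C$ and $T$ a rational interval, the family
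\begin{equation}\label{eq:family}
\{\gamma\in\F^k\cap\mathcal O:\ T\subset\dom\gamma\text{ and }\bg(T)\subset A\text{ for each pair}\}
\end{equation}
belongs to $\mathfrak G$ if it is nonempty. The list of pairs may be empty.
\item Given $\G\in\mathfrak G$ and $M\ge2$, all the associated sets $A(T,b)$, $Y_k(T,b)$, and $Z_k(T,b)$ belong to $\mathfrak C$.
\end{itemize}
Both classes are countable. Let $\G_1,\G_2,\dots$ list each member of $\mathfrak G$ infinitely often. Let $h_j$, $\theta_j$, $N_j$, and $f_j$ be the objects $h$, $\theta$, $N$, and $v$ associated with $\G_j$ and $M=2^j$.

Let $N_\infty$ be the set of points $p$ that lie in infinitely many $N_j$ and for which $f_j(p)$ converges along these indices. Let $f(p)$ be the limit. The set $N_\infty$ and the map $f$ are Borel, and the graph of $f$ lies in $R$ by Lemma~\ref{lem:labels}(a).

\medskip\noindent
\emph{Conditions.} Fix $p_0=(s,x_0)\in\tr\F$ with $s<1$. A \emph{condition} is a nonempty set of splices from $p_0$ that is defined by membership in an open set of arcs and by finitely many inequalities $\occ_A>r$ with $A\in\mathfrak C$. The set of all splices from $p_0$ is a condition. Any condition can be refined in the following three ways.

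\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} \emph{For some arbitrarily large $j$, add the inequalities~\eqref{eq:keep} for the schedule that Lemma~\ref{lem:schedule} gives for $\G_j$ and $\eps=2^{-j}$.}

To see that the result can be made nonempty, pick a member $\gamma\in\F^k$ of the condition. For each of its inequalities $\occ_A>r$, choose finitely many disjoint rational intervals $T$, of total length greater than $r$, with $\bg(T)\subset A$. Choose a basic ball that contains $\gamma$ and has diameter at most $\eta$. These data define a family $\G\ni\gamma$ by~\eqref{eq:family}. Take $j$ with $\G_j=\G$, and let $\gamma'$ keep the schedule. Then $\bg'(t)\in\tr\G$ on an open set of times whose complement in $[s,1]$ has measure at most $5\eps$. At these times, $|\gamma'(t)-\gamma(t)|\le\eta$, and $\bg'(t)\in A$ if $t$ lies in an interval $T$ chosen for $A$. In particular, $\|\gamma'-\gamma\|_\infty\le\eta+10L\eps$. For small $\eta$ and then large $j$, the splice $\gamma'$ belongs to the original condition.

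\item\label{R2} \emph{Given $Z\in\mathfrak C$, if some member avoids $Z$, shrink the open set around this member so that all arcs in its closure avoid $Z$.} This is possible because $Z$ is compact.

\item\label{R3} \emph{Given $\eta>0$ and a set $A(T,b)\in\mathfrak C$ with $\min T>s$, if some member $\gamma$ meets $A(T,b)$, choose $k$ with $\gamma\in\F^k$ and add the inequality $\occ_{Y_k(T,b)}>\min T-s-\eta$.} This member satisfies the new inequality.
\end{enumerate}

Build a decreasing sequence of conditions in which \ref{R1} is performed with arbitrarily large $j$, \ref{R2} is performed for each $Z\in\mathfrak C$, and \ref{R3} is performed for each $A(T,b)\in\mathfrak C$ with $\min T>s$ and each rational $\eta>0$. Choose one member of each condition, and let $\gamma$ be the uniform limit of a subsequence. It is an arc from $p_0$ with graph in the compact set $\tr\F$. It has two further properties.

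First, for each imposed inequality $\occ_A>r$, closedness of $A$ and Fatou's lemma give
\begin{equation}\label{eq:occ}
|\{t:\bg(t)\in A\}|\ge r.
\end{equation}
Second, if $\gamma$ meets a set $Z\in\mathfrak C$, then by \ref{R2} all members of all sufficiently late conditions meet $Z$.

\medskip\noindent
\emph{The limit lies in infinitely many $N_j$.} Let $j$ be an index used in \ref{R1}. By Lemma~\ref{lem:schedule} and the second property, $\gamma$ avoids all the sets $Z_k(W,b_W)$ of the corresponding schedule. By~\eqref{eq:stable} and~\eqref{eq:occ}, we have $\bg(t)\in N_j$ outside a set of measure at most $5\cdot2^{-j}$. Hence, for almost all $t$, the point $\bg(t)$ lies in infinitely many $N_j$.

\medskip\noindent
\emph{The limit satisfies~\eqref{eq:mono} for every index.} Suppose that $\gamma$ meets a set $A(T,b)\in\mathfrak C$ with $\min T>s$. Then each condition has a member that meets it, so \ref{R3} added an inequality for each rational $\eta>0$. By~\eqref{eq:occ}, for almost all $t\in[s,\min T]$, some splice from $\bg(t)$ meets $A(T,b)$. Discard the exceptional times for these countably many sets.

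Let $j$ be arbitrary, and let $t<t'$ be remaining times with $\bg(t),\bg(t')\in N_j$. Put $b:=h_j(\bg(t'))$ and take a rational interval $T\ni t'$ with $\min T>t$. Some splice from $\bg(t)$ meets the set $A(T,b)$ of index $j$. Stability of $\bg(t)$ then gives
\[
b+\max T-t>h_j(\bg(t))-\theta_j/2.
\]
Shrinking $T$ to $t'$ yields~\eqref{eq:mono}.

\medskip\noindent
\emph{The limit is tangent to $f$.} Fix a rational vector $w$, a rational $\delta>0$, and a rational interval $T\subset[s,1]$. Let $E_0$ be the set of remaining times $t\in T$ such that~\eqref{eq:affine} holds for all $t'\in T$. By Lemma~\ref{lem:thin},
\[
\bigl|\{t\in E_0:\bg(t)\in N_j,\ |f_j(\bg(t))-w|\ge2\delta\}\bigr|\le(8L+84)2^{-j}/\delta.
\]
By the Borel--Cantelli lemma, almost every $t\in E_0$ belongs to only finitely many of these sets. For each $\delta$, every differentiability point $t\in(s,1)$ that was not discarded lies in such a set $E_0$ with $|w-\dot\gamma(t)|<\delta$. Therefore, for almost all $t$, $f_j(\bg(t))\to\dot\gamma(t)$ along the indices with $\bg(t)\in N_j$. Thus $\bg(t)\in N_\infty$ and $\dot\gamma(t)=f(\bg(t))$ almost everywhere. \qed

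\subsection{Families Closed under Splicing}

Convex plants are handled by the selection method of~\cite{Krylov,CardonaKapitanski}.

\begin{lemma}\label{lem:krylov}
Theorem~\ref{thm:field} remains true if $\F$, instead of being regular, is compact and contains all of its splices.
\end{lemma}

\begin{proof}
Let $(\varphi_j)$ be dense in $C(\tr\F)$ and put $\Phi_j(\gamma):=\int_{\dom\gamma}\varphi_j(\bg(t))\,dt$. Minimize $\Phi_1$ over the members of $\F$ from $p$, then minimize $\Phi_2$ over the minimizers, and so on. The resulting nested compact sets intersect in a single arc $\gamma_p$, since $p$ and the numbers $\Phi_j(\gamma)$ determine $\gamma$. The minimum values are Borel functions of $p$ by the measurable maximum theorem~\cite[Theorem 18.19]{AB}. Hence $p\mapsto\gamma_p$ has a Borel graph and is Borel.

If $\gamma_p$ passes through $q$, its tail from $q$ is $\gamma_q$. Otherwise, replacing this tail by $\gamma_q$ would lower the sequence $(\Phi_j)$ lexicographically. Let $f(p)$ be the right derivative of $\gamma_p$ at $t_p$, defined on the Borel set $N_\infty$ where it exists and $(p,f(p))\in R$. Each $\gamma_p$ has the required properties.
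\end{proof}

\section{Nonblocking Borel Feedback Laws}

To pass from arcs to an autonomous inclusion, we use affine functions of the state as local clocks.

\begin{proposition}\label{prop:auto}
Let $K_0\subset K\subset\R^d$ be compact, and let $\FF:K\rightrightarrows\R^d$ have a compact graph. Suppose that a nontrivial flow starts from each $x\in K\setminus K_0$, and that $0\in\co\FF(x)$ implies $0\in\FF(x)$ at these points. Suppose also that either these flows have $\omega$-regular velocities for one modulus $\omega$, or $\FF$ has convex values. Then there is a Borel map $g$ on $K\setminus K_0$, with $g(x)\in\FF(x)$, such that $\dot z=g(z)$ has a nontrivial solution in $K\setminus K_0$ from each point of that set.
\end{proposition}

\begin{proof}
The set $K_1:=K_0\cup\{x:0\in\FF(x)\}$ is closed. Put $g:=0$ on $K_1\setminus K_0$. Let $L\ge1$ bound $\FF$.

Consider triples $(\phi,B,c)$, where $\phi$ is an affine function with rational coefficients, $B$ is a closed ball with rational center and radius, $c\in\N$, and
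\begin{equation}\label{eq:clock}
d\phi(v)\ge1\qquad\forall x\in K\cap B,\ \forall v\in\FF(x).
\end{equation}
Let $\mathcal Z$ be the set of flows $z:[0,T]\to K\cap B$, including those with $T=0$, such that $\phi(z(0))\ge0$ and $\phi(z(T))=1$. In the case of a common modulus, require also that $\dot z$ satisfy~\eqref{eq:modulus} with the constant $c$. Reparametrizing these flows by the value of $\phi$ gives a family $\F$ of arcs. Their derivatives satisfy the inclusion in Theorem~\ref{thm:field} with the compact set
\[
R:=\bigl\{\bigl(\phi(x),x,v/d\phi(v)\bigr):x\in K\cap B,\ \phi(x)\in[0,1],\ v\in\FF(x)\bigr\}.
\]

In the case of a common modulus, $\F$ is regular. Indeed, $T\le1$ for each member of $\mathcal Z$. By the Kolmogorov--Riesz theorem, any sequence in $\mathcal Z$ has a subsequence $z_j$ whose durations and initial points converge and whose velocities, extended by zero, converge in $L^1$ and almost everywhere. The limit belongs to $\mathcal Z$ because $\FF$ has a closed graph. By~\eqref{eq:clock}, the reparametrized arcs $\gamma_j$ converge uniformly, so their derivatives converge weakly in $L^2$. With $\|\cdot\|$ the Euclidean norm, the integrals
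\[
\int\|\dot\gamma_j\|^2=\int_0^{T_j}\frac{\|\dot z_j\|^2}{d\phi(\dot z_j)}\,dt
\]
converge to the corresponding integral of the limit. Hence the derivatives converge strongly. In the convex case, uniform limits of flows are flows~\cite[Section 1.4]{AubinCellina}, so $\F$ is compact. It also contains its splices.

In either case, Theorem~\ref{thm:field} or Lemma~\ref{lem:krylov} gives $N_\infty$ and $f$. Let $X^*$ be the projection of $\tr\F$ to $\R^d$, which is compact, and let $X:=\{x\in X^*:\phi(x)<1\}$. By \ref{D1}, there is a Borel selection $\tilde g$ from $\FF$ on $X$ with
\[
\tilde g(x)/d\phi(\tilde g(x))=f(\phi(x),x)\qquad\text{whenever }(\phi(x),x)\in N_\infty.
\]
For an arc $\gamma$ tangent to $f$, the change of time $dt=ds/d\phi(\tilde g(\gamma(s)))$ is bi-Lipschitz. Thus $\dot z=\tilde g(z)$ has a nontrivial solution in $X$ from each point of $X$.

Enumerate the triples, and write $\phi_j$, $X_j^*$, $X_j$, and $\tilde g_j$ for the resulting objects. The sets $X_j$ cover $K\setminus K_1$. To see this, note that $0\notin\co\FF(x)$ for $x\in K\setminus K_1$. Separation and compactness of the graph give $\phi$ and a ball $B$, with $x$ in its interior, that satisfy~\eqref{eq:clock}. Multiply $\phi$ by a large integer and add a rational constant, so that $\phi(x)\in(0,1)$ and the given flow from $x$ reaches $\{\phi=1\}$ within $B$. Finally, take $c$ large.

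Put $g:=\tilde g_j$ on $X_j\setminus(K_1\cup\bigcup_{i<j}X_i)$. Let $x$ belong to this set, and let $z$ solve $\dot z=\tilde g_j(z)$ in $X_j$ from $x$. For a short time, $z$ avoids $K_1$ and each $X_i^*$ with $i<j$ and $x\notin X_i^*$. If $i<j$ and $x\in X_i^*$, then $\phi_i(x)=1$. By~\eqref{eq:clock} and compactness of the graph, $\phi_i$ increases along $z$ for a short time, so $z$ again avoids $X_i$. Hence $z$ initially solves $\dot z=g(z)$.
\end{proof}

\begin{theorem}[Existence of nonblocking Borel selections]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:rest} hold. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $K$ is controlled invariant with a common modulus, or
\item $K$ is controlled invariant and $\FF$ has convex values.
\end{enumerate}
Then there is a nonblocking Borel selection $\kappa:K\to\UU$. A solution to $\HH_\kappa$ starts from every point of $K$, and every maximal solution is complete.
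\end{theorem}

\begin{proof}
On $K_D$, use \ref{D1} to choose a Borel $\kappa$ with values in $\UU\cap D_P$. Apply Proposition~\ref{prop:auto} with $K_0=K_D$. The map $(\chi,v)\mapsto(\pi(\chi),v)$ sends the compact set in Assumption~\ref{ass:data} onto the graph of $\FF$. By \ref{D1}, we may therefore choose a Borel $\kappa$ on $K\setminus K_D$ with $\kappa(x)\in\UU\cap C_P\cap\pi^{-1}(x)$ and $g(x)\in F_P(\kappa(x))$. This selection is nonblocking, and Lemma~\ref{lem:complete} applies.
\end{proof}

\begin{corollary}[Feedback with a timer]\label{cor:timer}
Assumption~\ref{ass:rest} may be omitted from Theorem~\ref{thm:main} if $\kappa$ is allowed to depend also on a timer that runs at unit speed on a circle $\mathbb S^1$ and is unchanged at jumps.
\end{corollary}

\begin{proof}
Add the timer to the state. No convex combination of velocities then vanishes. Convexity is preserved, and a common modulus $\omega(\sigma)$ is replaced by $\omega(\sigma)+\sigma$.
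\end{proof}

\section{A Controlled Invariant Set without a Borel Feedback Law}

Each individual flow has a modulus, so one might expect the common modulus to be a technical requirement. It is not. Consider the state $x=(t,e,\alpha,w,r_1,r_2,y)\in\R^7$ and the dynamics
\begin{equation}\label{eq:plant}
\dot t=1,\qquad\dot e=0,\qquad(\dot\alpha,\dot w)\in[-1,1]^2,\qquad(\dot r_1,\dot r_2)\in[0,1]^2,\qquad\dot y\in\{-1,1\}.
\end{equation}
Let $V$ be this velocity set. Given a compact set $K\subset\{0\le t\le12\}$, let $\U:=\R^7\times V$ and
\begin{gather*}
\UU=C_P:=K\times V,\qquad F_P(x,v):=v,\\
D_P:=(K\cap\{t=12\})\times V,\qquad G_P(x,v):=(0,e,0,\dots,0).
\end{gather*}

\begin{theorem}[Failure without a common modulus]\label{thm:counter}
There is a compact controlled invariant set $K$ for which this plant satisfies Assumptions~\ref{ass:data} and~\ref{ass:rest} and has a nonblocking universally measurable selection, but no nonblocking Borel selection.
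\end{theorem}

The construction has three ingredients. A Borel field cannot be tangent to two crossing families of segments. The relay lets a closed constraint test membership in an analytic set. Finally, the following classical diagonal argument provides an analytic set that prescribes, for some value of $e$, exactly the segments on which a given field fails.

Let $E\subset[0,1]$ be the middle-thirds Cantor set.

\begin{lemma}[A diagonal set]\label{lem:diag}
For each nonempty compact metric space $X$, there is an analytic set $\Delta\subset E\times X$ with nonempty sections $\Delta_e$ such that each Borel map $g:E\to X$ satisfies $\Delta_e=\{g(e)\}$ for some $e\in E$.
\end{lemma}

\begin{proof}
The space $X$ is a continuous image of $2^\N$, so by \ref{D1} we may assume that $X=2^\N$. Take the universal pair $P_0,P_1\subset E\times(E\times\N)$ from \ref{D4}, and disjoint coanalytic sets $P_j'\subset P_j$ with the same union. Define
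\[
\Delta:=\{(e,\xi):(e,e,i)\notin P'_{1-\xi_i}\ \ \forall i\in\N\}.
\]
This set is analytic, and its sections are nonempty because $P_0'\cap P_1'=\varnothing$. Given $g$, choose $e$ such that the section of $P_j$ over $e$ is $\{(e',i):g(e')_i=j\}$ for $j=0,1$. These sections are disjoint, so they are also the sections of $P_j'$. Hence $\Delta_e=\{g(e)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{The set $K$.} For $k\in\N$, let $\tau_k:=2^{-k}$. Divide \emph{stage} $k$, the interval $[6\tau_k,12\tau_k]$, into four \emph{zones}:
\[
\underbrace{[6\tau_k,9\tau_k]}_{\text{transit}},\qquad\underbrace{[9\tau_k,10\tau_k]}_{\text{test}},\qquad\underbrace{[10\tau_k,11\tau_k]}_{\text{crossing}},\qquad\underbrace{[11\tau_k,12\tau_k]}_{\text{test}}.
\]
For a zone $I$, let $b_I(t):=\dist(t,\partial I)$. Choose a closed nowhere dense set $C\subset\R$ with
\begin{equation}\label{eq:fat}
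|[-2\tau_k,2\tau_k]\setminus C|<\tau_k/2\qquad\forall k\in\N.
\end{equation}
For instance, take $0$ together with a Cantor set of relative measure greater than $7/8$ in each interval $\pm[\tau_k,2\tau_k]$. Let
\[
X_k:=\{(\alpha,\alpha')\in(C\cap[-2\tau_k,2\tau_k])^2:|\alpha'-\alpha|=\tau_k\}.
\]
We identify such a pair with the segment of slope $\pm1$ that goes from $\alpha$ to $\alpha'$ over the crossing zone $I$ of stage $k$.

The rectangle $I\times[-\tau_k,\tau_k]$ has area $2\tau_k^2$. The segments of slope $\pm1$ over $I$ through its points have endpoints in $[-2\tau_k,2\tau_k]$. By~\eqref{eq:fat}, for each slope, those with an endpoint outside $C$ cover an area less than $\tau_k^2$. Consequently,
\begin{equation}\label{eq:area}
\text{a set of positive area is covered by segments in $X_k$ of both slopes.}
\end{equation}

Apply Lemma~\ref{lem:diag} to $X:=\prod_kX_k$. An element $\xi\in X$ assigns a number $\xi_I\in C$ to each test zone $I$, namely the adjacent endpoint of its segment. By \ref{D3}, there are open sets $O_{I,i}\subset E\times\R\times E$, $i\in\N$, such that
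\begin{equation}\label{eq:test}
\exists\,\xi\in\Delta_e:\ \xi_I=\alpha\qquad\Longleftrightarrow\qquad\exists\,\eta\in E\ \ \forall i:\ (e,\alpha,\eta)\in O_{I,i}.
\end{equation}
Choose disjoint nonempty open intervals $T_{I,i}\subset I$ that cover $I$ up to a countable set, and put
\[
\rho_I(t,e,\alpha,\eta):=\sum_i\dist(t,\R\setminus T_{I,i})\,\min\bigl\{1,\dist\bigl((e,\alpha,\eta),O_{I,i}^{\,c}\bigr)\bigr\}.
\]
This function is continuous, is $1$-Lipschitz in $t$, and vanishes for $t\in\partial I$. Finally, let
\[
H_k:=\bigcup_{j\ge k}\{(\lambda,\tau_j\lambda):0\le\lambda\le\tau_j\}.
\]
This compact union of segments provides an escape from a failed test at positive times.

The set $K$ consists of the \emph{starting points} $(0,e,0,\dots,0)$ with $e\in E$, and of one piece for each zone. For a zone $I$ of stage $k$, the piece is defined by $t\in I$, $e\in E$, $|\alpha|\le t$, $r=(r_1,r_2)\in H_k$, and the following constraints:
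\begin{itemize}
\item in a test zone, $\alpha\in C$, and for some $\eta\in E$ one has $w=b_I(t)\eta$ and $|y|\le\rho_I(t,e,\alpha,\eta)+r_1$;
\item in any other zone, $\dist(\alpha,C)\le\max I-t$, $w=0$, and $|y-b_I(t)|\le r_1$.
\end{itemize}
Each piece is compact, and the pieces shrink to the starting points as $k\to\infty$. Hence $K$ is compact. Assumptions~\ref{ass:data} and~\ref{ass:rest} hold. The section of each piece at the end of its zone is contained in the next piece.

\medskip\noindent
\emph{Controlled invariance.} From a point with $0<t<12$, a constant input gives a nontrivial flow. Let $I$ be the zone with $\min I\le t<\max I$, and let $b'$ be the right derivative of $b_I$ at $t$. The velocities that are not specified below, other than $\dot t$, are zero.
\begin{itemize}
\item Outside test zones, take $\dot y=b'$. If $\alpha\notin C$, move $\alpha$ at unit speed toward a nearest point of $C$.
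\item In a test zone, take $\dot w=b'\eta$. If $y\ne0$, move $y$ toward $0$. If $y=0$, take $\dot y=1$, and if moreover $r=0$, take $\dot r=(1,\tau_k)$.
\end{itemize}

From a starting point, choose $\xi\in\Delta_e$ and, for each test zone $I$, a witness $\eta_I$ in~\eqref{eq:test} for $\alpha=\xi_I$. Keep $r=0$. Let $\alpha$ equal $\xi_I$ on each test zone and be affine in between. Its speed is at most $1$, since it changes by at most $3\tau_k$ in the transit zone of stage $k$. Outside test zones, take $w=0$ and $y=b_I$. In a test zone, take $w=b_I\eta_I$. The function $\rho_I$ is then positive on each $T_{I,i}$, so we may take for $y$ a sawtooth with slopes $\pm1$ and $0\le y\le\rho_I$. This defines a flow on $[0,12]$.

\medskip\noindent
\emph{No Borel selection is nonblocking.} Let $\kappa$ be Borel. On the crossing zone $I$ of stage $k$, let $u_{e,k}(t,\alpha)$ be the value of $\dot\alpha$ that $\kappa$ selects at $(t,e,\alpha,0,0,0,b_I(t))$. Say that a segment in $X_k$ is \emph{followed at $e$} if $u_{e,k}$ equals its slope almost everywhere along it. By Fubini's theorem, this is a Borel relation between $e$ and the segment.

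Equip $X_k$ with Lebesgue measure in the first endpoint, separately for each slope. If almost all segments were followed at $e$, then $u_{e,k}$ would equal both $1$ and $-1$ almost everywhere on the set in~\eqref{eq:area}. Thus the segments not followed at $e$ have positive measure. By \ref{D2}, there are Borel maps $g_k:E\to X_k$ such that $g_k(e)$ is never followed at $e$. Let $g:=(g_k)_k$, and choose $e$ with $\Delta_e=\{g(e)\}$.

Suppose that a nontrivial solution to $\HH_\kappa$ starts from $(0,e,0,\dots,0)$. We claim that $r=0$ on an initial interval. The components of $r$ are nondecreasing, so $\{r\ne0\}$ is an interval. If it is nonempty, the continuous ratio $r_2/r_1$ takes one value $\tau_j$ on it. This ratio is allowed only for $t\ge6\tau_j$, which proves the claim.

Consider a stage $k$ in that initial interval. In the interior of each of its test zones $I$, the functions $\alpha$ and $\eta=w/b_I$ are continuous with values in $C$ and $E$, so they are constant. Since $|\dot y|=1$ almost everywhere, $y$ does not vanish identically on any $T_{I,i}$. Hence $(e,\alpha,\eta)\in O_{I,i}$ for all $i$, and~\eqref{eq:test} gives $\alpha=g(e)_I$.

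It follows that $\alpha$ joins the endpoints of $g_k(e)$ during the crossing zone. Since $|\dot\alpha|\le1$, it runs along this segment, with $w=0$, $r=0$, and $y$ equal to the tent function of that zone. Then $g_k(e)$ is followed at $e$, which is a contradiction.

\medskip\noindent
\emph{A universally measurable selection.} Apply Proposition~\ref{prop:auto} with $K_0=K\cap\{t\in\{0,12\}\}$ and the constant-input flows above. This gives a Borel field $g_0$ with nontrivial solutions from all points of $K\setminus K_0$. The flows on $[0,12]$ form a Borel subset of $C([0,12];\R^7)$. By \ref{D2}, we may choose a flow $z_e$ from each starting point in a universally measurable way.

At the point $z_e(t)$, select the velocity $\dot z_e(t)$ if it exists and lies in $V$. At all other points, select the value of $g_0$, or a fixed element of $V$ where $g_0$ is undefined. This selection is a Borel function of $(x,z_e)$, so it is universally measurable. A point on $z_e$ with $t<12$ can follow $z_e$. Any other point with $t<12$ can follow $g_0$ for a short time without meeting $z_e$. The points with $t=12$ can jump.
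\end{proof}

\begin{remark}
Along flows from a starting point, the state $t$ equals the elapsed time. The proof therefore also excludes time-varying Borel laws. With the zero barrier function, zero performance functions, and zero cost, this plant satisfies the hypotheses of the measurable selection theorem in~\cite[Section 6]{JOMS}. Those hypotheses, even together with controlled invariance, thus do not guarantee a Borel selection with solutions from every safe state.
\end{remark}

\section{Application to Optimal Safety Filters}\label{sec:filter}

In~\cite[Section 7]{JOMS}, barrier inequalities define a set $\Gamma(x)$ of safe state-input points. The filter is the set-valued map
\[
\kappa_{\rm sf}(x):=\operatorname*{arg\,min}_{\chi\in\Gamma(x)}Q(\chi),
\]
where $Q$ measures the deviation from a nominal controller. That paper gives sufficient conditions for $\kappa_{\rm sf}$ to be outer semicontinuous and locally precompact, and for the safe set $K$ to be forward pre-invariant. Forward invariance requires, in addition, that maximal solutions from $K$ be complete.

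\begin{corollary}[Nonvacuous pointwise optimal filters]
Suppose that $\kappa_{\rm sf}$ has a closed graph and is locally precompact, and that $K\subset\dom\kappa_{\rm sf}$ is compact and forward pre-invariant under the set-valued law $\kappa_{\rm sf}$. If $\UU:=\kappa_{\rm sf}(K)$ satisfies the hypotheses of Theorem~\ref{thm:main}, then some Borel selection from $\kappa_{\rm sf}$ renders $K$ forward invariant.
\end{corollary}

\begin{proof}
Use the selection from Theorem~\ref{thm:main} on $K$. The graph of $\kappa_{\rm sf}$ is $\sigma$-compact, so \ref{D1} gives a Borel selection elsewhere. Solutions from $K$ remain in $K$, and the maximal ones are complete by Theorem~\ref{thm:main}.
\end{proof}

The same theorem applies to the accumulated deviation from the nominal controller. Suppose that $D_P=\varnothing$ and that $F_P$ and $Q$ are single valued and continuous. Let
\[
Q^*(x):=\inf\int_0^\infty e^{-t}Q(\chi(t))\,dt,
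\]
where the infimum is taken over the complete solutions to $\HH_P$ from $x$ with measurable $\chi(t)\in\UU$.

\begin{corollary}[Exactly optimal Borel laws]
Under Assumption~\ref{ass:data}, suppose that $Q^*$ is continuous on $K$. Suppose also that, for one modulus $\omega$ and each $x\in K$, the infimum is attained by a solution for which $t\mapsto(F_P(\chi(t)),Q(\chi(t)))$ is $\omega$-regular on some initial interval. Then there is a Borel law $\kappa:\mathbb S^1\times K\to\UU$ whose closed loop has a solution of cost exactly $Q^*(x)$ from every $x\in K$ and every value of the timer.
\end{corollary}

\begin{proof}
Add a state $q$ with $\dot q=q-Q(\chi)$, and take $\{(\chi,Q^*(\pi(\chi))):\chi\in\UU\}$ as the admissible set. It is compact and projects onto the graph of $Q^*$. Along an optimal solution $z$,
\[
Q^*(z(t))=e^t\int_t^\infty e^{-s}Q(\chi(s))\,ds.
\]
Hence this graph is controlled invariant with the common modulus $\omega(\sigma)+\sigma$. Corollary~\ref{cor:timer} gives a Borel law on the product of $\mathbb S^1$ with the graph, and thus on $\mathbb S^1\times K$. Along its complete solutions in the graph, $q$ is bounded and $\frac{d}{dt}(e^{-t}q)=-e^{-t}Q(\chi)$. Their cost is therefore $q(0)=Q^*(x)$.
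\end{proof}

\section{Conclusions and Future Work}

For hybrid plants with compact data, open-loop controlled invariance with a common modulus implies the existence of a Borel feedback law with complete solutions from every state. The law is static under Assumption~\ref{ass:rest}, and uses a periodic timer otherwise. Without a common modulus, the implication holds for convex plants and fails in general, even if the only nonconvex input is one relay.

The results concern existence of solutions. They do not assert uniqueness or robustness to measurement noise, and complete solutions may be Zeno. We do not know whether, under Assumptions~\ref{ass:data} and~\ref{ass:rest}, every controlled invariant set has a nonblocking \emph{universally measurable} selection. Another direction is to replace Assumption~\ref{ass:rest} by a necessary and sufficient condition for static laws.

\end{document}
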